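# Optimal Node Subsampling for Spectral Reconstruction of Arbitrary Large-Scale Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling methods for community detection observe the edges of a few nodes and infer the structure of the whole network. We determine how many nodes this takes, and which ones, without assuming any model. We give a spectral algorithm that estimates the number of edges between every pair of node sets simultaneously. For every network and every independent sampling design, its error is at most a constant times an explicit quantity. For the subnetworks of any given network, no multi-step scheme improves on the best such design by more than constant factors in error and sample size. In particular, $O(1/(\rho\epsilon^2))$ uniformly sampled nodes reconstruct any network of density $\rho$ to relative cut-norm error $\epsilon$, with no logarithmic factor and no condition on the degrees. We also find the value of a second sampling step. For fixed accuracy and networks of effective dimension $k$, one step requires order $1/\rho$ nodes, two steps require order $\sqrt{k/\rho}$, and further steps do not help in the worst case. If the degrees are known, the order is $k$.

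## 1. INTRODUCTION

Community detection usually starts from a complete adjacency matrix. For a large network this matrix may be too expensive to collect or process, whereas the neighbors of one node are easy to list. It is then natural to sample $n$ of the $N$ nodes and work with the resulting $N\times n$ sub-adjacency matrix.

Deng et al. (2021) apply spectral clustering to this matrix under simple random sampling. Their guarantees concern stochastic block models of density $\rho$, with $n\rho$ at least of order $\log N$. They argue that the sub-adjacency matrix can retain nearly all of the community structure, and they leave multi-step subsampling as a problem for future work. This raises two questions. How much of an *arbitrary* network does the sub-adjacency matrix determine? How much is gained by choosing the nodes well, or in several steps?

Three lines of work bear on these questions. The first is the Nyström method (Williams and Seeger, 2001; Fowlkes et al., 2004). Nakatsukasa and Park (2023) study a truncated version for indefinite matrices, and Chan and Li (2023) study low-rank models for node-sampled networks. The closest result to ours is that of Bhattacharjee, Musco and Rutkowski (2026). They show that a truncated Nyström method with $\tilde O(\epsilon^{-2})$ columns approximates a symmetric matrix with bounded entries to spectral error $\epsilon N$. Applied directly to a network, this asks for $\tilde O((\rho\epsilon)^{-2})$ nodes to reach error $\epsilon$ relative to the number of edges. Spectral guarantees under sampling by squared column norms (Swartworth and Woodruff, 2025) carry logarithmic factors and presuppose those norms, which here are the degrees.

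The second line concerns cuts. Frieze and Kannan (1999) approximate dense matrices in cut norm by sampling. Alon et al. (2003), Barak et al. (2011) and Bhaskara et al. (2018) estimate optimal cut values from induced subgraphs. For the maximum cut of a dense graph, the optimal sample size $O(\epsilon^{-2})$ was recently obtained by Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026). These sharp results concern a single optimal value. Our aim is to estimate every cut, including cuts among nodes that were never sampled. The third line studies adaptive queries within block models (Yun and Proutière, 2014; Basu et al., 2026).

We propose a subsampling spectral reconstruction (SSR) algorithm and prove three results about it.

1. For every network $A$ and every vector $p$ of inclusion probabilities, its expected cut-norm error is at most $45\,\mathcal E(A,p)$, for an explicit function $\mathcal E$ (Theorem 1).
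2. For every network $H$, the minimum of $\mathcal E(H,p)$ over designs gives the minimax error over the subnetworks of $H$, among all multi-step schemes, up to absolute constants in error and budget (Theorem 2).
3. A two-step scheme competes with the best design without any prior information. It lowers the worst-case sample size from $1/\rho$ to $\sqrt{k/\rho}$, which is optimal (Theorems 3 and 4).

Several tools are borrowed. Truncating the Nyström core follows the work cited above. Symmetrization over a sample-dependent class comes from learning theory (Cannon et al., 2002). Pilot samples are standard in optimal subsampling (Wang et al., 2018), and treating high and low degrees separately is standard in sublinear algorithms (Goldreich and Ron, 2008; Eden et al., 2021). The main new step is an $\ell_1$ extrapolation inequality (Lemma 2), which takes the place of matrix concentration.

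Section 2 describes the algorithms, and Section 3 states their theoretical properties. Section 4 applies them to community detection, and Section 5 concludes. The proofs are in the Appendices.

## 2. SUBSAMPLING SPECTRAL RECONSTRUCTION FOR ARBITRARY NETWORKS

### 2.1. Subsampling Schemes and the Error Measure

A network is a fixed symmetric matrix $A\in\{0,1\}^{N\times N}$ with zero diagonal. Let $d_u$ be the degree of node $u$, and put $M=\sum_u d_u$ and $\rho=M/N^2$. Let $L=D^{-1/2}AD^{-1/2}$ be the normalized adjacency matrix, where $D=\mathrm{diag}(d_u)$ and isolated nodes are omitted. We call
$$\|L\|_F^2=\sum_{u,v:\,A_{uv}=1}\frac1{d_ud_v}$$
the *effective dimension*. It equals $1/\rho$ for a regular network and $2$ for a complete bipartite one.

Errors are measured in the cut norm
$$\|B\|_\square=\max_{f,g\in[-1,1]^N}g^\top Bf=\max_{f\in[-1,1]^N}\|Bf\|_1 .$$
Note that $\|A\|_\square=M$. If $\|A-\widehat A\|_\square\le\epsilon M$, then $\widehat A$ gives the number of edges between any two node sets to within $\epsilon M$.

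Sampling a node reveals its column of $A$. A *multi-step scheme* samples nodes one at a time, using its own randomness and everything seen so far, and then outputs a matrix $\widehat A$. We write $S$ for the set of sampled nodes. A *one-step scheme* chooses $S$ before seeing any column. A *design* is a vector $p\in[0,1]^N$; under it, each node $v$ enters $S$ independently with probability $p_v$. The expected sample size is $|p|=\sum_v p_v$.

Edges at nodes with $p_v=1$ are always observed. Let $A^\circ_{uv}=A_{uv}\mathbb I(p_u<1,\ p_v<1)$ be the rest of the network.

**Definition 1 (Design error).** Let $\omega_u=\omega_u(A,p)$ be the unique $t\ge0$ such that
$$t=\sum_v\frac{A^\circ_{uv}}{\max(1,\,p_vt)}. \tag{2.1}$$
The *design error* is $\mathcal E(A,p)=\sum_u\omega_u$.

The root is unique because the right side is continuous and nonincreasing in $t$. For constant $p_v=\pi<1$, we have $\omega_u=\min(d_u,\sqrt{d_u/\pi})$. One may think of $\omega_u$ as the uncertainty in the degree of $u$ when only its sampled neighbors are counted.

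### 2.2. Subsampling Spectral Reconstruction

If $u$ is sampled, its neighbors are known, so $\omega_u$ can be computed. The algorithm uses these numbers to normalize the sub-adjacency matrix.

> **Algorithm 1 (SSR).** Input: a design $p$.
>
> 1. Draw $S$ from $p$ and observe its columns.
> 2. For each $u\in S$, compute $\omega_u$, and drop $u$ from $S$ if $\omega_u=0$. For the remaining $u$, put
> $$w_u=\omega_u+\sum_{v\in S:\ p_v\omega_u<1}A^\circ_{uv}/p_v .$$
> 3. With $G=\mathrm{diag}\{(p_uw_u)^{-1/2}:u\in S\}$, form $C=A^\circ_{\cdot S}\,G$ and $W=GA^\circ_{SS}\,G$.
> 4. Compute the eigendecomposition $W=\sum_i\ell_i\phi_i\phi_i^\top$, and put $W^+=\sum_{|\ell_i|>1}\ell_i^{-1}\phi_i\phi_i^\top$.
>
> Output: $\widehat A=(A-A^\circ)+CW^+C^\top$.

No rank or number of communities has to be supplied. When nothing is known about the network, the design can be learned from a pilot sample.

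> **Algorithm 2 (Two-step SSR).** Input: a number $0<n\le N$.
>
> 1. Draw a pilot sample $S_0$ with constant inclusion probability $\pi=n/N$. Put $\hat d_v=\pi^{-1}\sum_{u\in S_0}A_{uv}$ and $\widehat M=\sum_v\hat d_v$.
> 2. Run Algorithm 1, with fresh randomness, on the design $p_v=\min(1,\ \pi+n\hat d_v/\widehat M)$, where $0/0=0$.

Algorithm 2 samples at most $3n$ nodes in expectation.

### 2.3. Computational Complexity of the SSR Algorithm

Let $s=|S|$ and $e=\sum_{u\in S}d_u$. After the values $p_v$ of the neighbors of $u$ are sorted, (2.1) is piecewise quadratic. Counting an eigendecomposition as cubic, Algorithm 1 therefore takes $O(N+e\log N+s^3)$ operations. The output is kept in factored form, and multiplying it by a vector takes $O(N+e+s^2)$ operations. A uniform design with $|p|=1/(\rho\epsilon^2)$ reads $N/\epsilon^2$ edges in expectation, whatever the density.

## 3. THEORETICAL PROPERTIES OF THE SSR ALGORITHM

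We first bound the error under a given design. We then show that the bound is optimal, and finally we study how to choose the design.

### 3.1. Reconstruction Error under a Given Design

**Theorem 1 (Reconstruction error).** *For every network $A$ and every design $p$, Algorithm 1 satisfies*
$$E\|A-\widehat A\|_\square\le45\,\mathcal E(A,p).$$

The proof is in Appendix B.1. Two designs are of particular interest.

**Corollary 1 (Two standard designs).** *Let $M>0$.*

*(a) If $p_v=n/N$ for all $v$, then $\mathcal E(A,p)\le M/\sqrt{n\rho}$.*

*(b) If $p_v=\min(1,nd_v/M)$ for all $v$, then $\mathcal E(A,p)\le M\|L\|_F/\sqrt n$.*

By (a), whenever the average degree diverges, a vanishing fraction of the nodes determines every cut up to $o(M)$. This holds however slowly the average degree grows and however unequal the degrees are. The choice of norm matters. For a disjoint union of equal cliques, a uniform sample is likely to miss some clique unless $n\rho$ is of order $\log(1/\rho)$. A missed clique is negligible in cut norm but not in spectral norm.

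### 3.2. Optimality among Multi-Step Schemes

Fix a network $H$, and write $A\le H$ if every edge of $A$ is an edge of $H$. Define
$$\mathcal R(H,n)=\inf\ \max_{A\le H}E\|A-\widehat A\|_\square,\qquad \mathcal E^*(H,n)=\inf_{|p|\le n}\mathcal E(H,p).$$
The first infimum is over all multi-step schemes that know $H$ and satisfy $E|S|\le n$ for every $A\le H$. Their computing power is unrestricted.

**Theorem 2 (Minimax error on every network).** *For every $H$ and every $n>0$,*
$$\tfrac1{90}\,\mathcal E^*(H,8n)\ \le\ \mathcal R(H,n)\ \le\ 45\,\mathcal E^*(H,n).$$
*For any fixed $\zeta\in\{-1,1\}^N$, the lower bound also holds for the smaller loss $\|(A-\widehat A)\zeta\|_1$.*

The proof is in Appendix B.2. We draw three conclusions. First, optimal subsampling reduces to minimizing the explicit function $\mathcal E(H,\cdot)$. Second, once $H$ is known, adaptivity is worth only constant factors. Third, taking $\zeta$ to be the all-ones vector shows that *reconstructing all cuts is no harder, up to constants, than estimating the degrees in $\ell_1$*.

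**Corollary 2 (Regular networks).** *Let $H$ be regular, with degree sum $M>0$ and density $\rho$, and let $n<N/32$. Then, with absolute constants,*
$$\mathcal R(H,n)\asymp M\min\{1,(n\rho)^{-1/2}\}.$$

Thus no multi-step scheme improves the worst-case rate in Corollary 1(a).

### 3.3. Choice of the Design and Required Subsample Size

The best design depends on the network. The next theorem gives two designs that compete with it.

**Theorem 3 (Comparison with the best design).** *Let $A$ be any network with $M>0$.*

*(a) Algorithm 1 with $p_v=\min(1,nd_v/M)$ satisfies*
$$E\|A-\widehat A\|_\square\le45\inf_q\Big\{\mathcal E(A,q)+\frac{2M|q|}{n}\Big\}.$$

*(b) Algorithm 2 satisfies*
$$E\|A-\widehat A\|_\square\le45\inf_q\Big\{\mathcal E(A,q)+\frac{4M|q|}{n}+\frac{8N^2|q|}{n^2}\Big\}.$$

*Both infima are over all designs $q$.*

The proof is in Appendix B.3. Suppose that some design with $|q|=n^*$ has design error at most $\epsilon M$. Then degree-proportional sampling reaches error $O(\epsilon M)$ with $n^*/\epsilon$ nodes. Algorithm 2 reaches it with $O\{n^*/\epsilon+\sqrt{n^*/(\epsilon\rho)}\}$ nodes and no prior information.

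The square-root term is the cost of finding the informative nodes, and it is unavoidable in the worst case. Let $\mathcal G(\rho_0,k)$ be the class of networks on $N$ nodes with $\rho\le\rho_0$ and $\|L\|_F^2\le2k$.

**Theorem 4 (Required subsample size).** *Let $\rho_0\ge2/N$, let $k$ be an integer with $4\le k\le1/\rho_0$, and fix $0<\epsilon<1/18$. Consider the least worst-case expected sample size with which a scheme can guarantee $E\|A-\widehat A\|_\square\le\epsilon\rho_0N^2$ on $\mathcal G(\rho_0,k)$. Up to constants depending only on $\epsilon$, it is as follows.*

| Schemes allowed | Sample size | Attained by |
|---|---|---|
| One step | $1/\rho_0$ | Algorithm 1, uniform design |
| Two steps, or any number of steps | $\sqrt{k/\rho_0}$ | Algorithm 2 |
| Any number of steps, with all degrees given | $k$ | Algorithm 1, degree-proportional design |

The proof is in Appendix B.4. For bounded $k$, a second step reduces the sample size to its square root. This case includes networks in which a small set of hubs is joined to a large periphery. For $k\asymp1/\rho_0$, as in regular networks, the three orders coincide.

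## 4. APPLICATIONS TO COMMUNITY DETECTION

One reconstruction serves many clustering criteria. For a symmetric matrix $P$ with $\mathbf 1^\top P\mathbf 1\ne0$, put
$$\bar P=P/(\mathbf 1^\top P\mathbf 1),\qquad B(P)=\bar P-\bar P\mathbf 1\mathbf 1^\top\bar P .$$
If $X$ is the co-membership matrix of a partition, then $\langle B(A),X\rangle$ is its modularity (Newman and Girvan, 2004).

Let $\mathcal X$ be any nonempty closed set of positive semidefinite matrices with diagonal entries at most one. Examples are all partitions, partitions with prescribed sizes, and their semidefinite relaxations. Let $\widehat X$ maximize $\langle B(\widehat A),X\rangle$ over $\mathcal X$, with an arbitrary choice if $B(\widehat A)$ is undefined. Put $\eta=\|A-\widehat A\|_\square/M$.

**Proposition 1 (Clustering from the reconstruction).**

*(a) For every network with $M>0$,*
$$\max_{X\in\mathcal X}\langle B(A),X\rangle-\langle B(A),\widehat X\rangle\le80\eta .$$

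*(b) Let $z\in\{-1,1\}^N$ with $zz^\top\in\mathcal X$, and let $0<\beta\le1$. Let $\theta$ be a probability vector with $\sum_u\theta_uz_u=0$, and put $P_{uv}=\theta_u\theta_v(1+\beta z_uz_v)$. If $\|A/M-P\|_\square\le\gamma$, then*
$$\sum_{u,v}\theta_u\theta_v\,\mathbb I(z_uz_v\widehat X_{uv}\le0)\le\frac{16(4\eta+\gamma)}{\beta}.$$

The proof is in Appendix B.5 and follows the use of Grothendieck's inequality by Guédon and Vershynin (2016).

**Example 1 (No model).** Under uniform sampling, $E\eta\le45/\sqrt{n\rho}$. Hence $O(1/(\rho\epsilon^2))$ sampled nodes determine a partition of all $N$ nodes whose expected modularity is within $\epsilon$ of the maximum. The number of communities is unrestricted.

**Example 2 (Block model).** For the balanced two-block model with growing average degree, $\gamma=O\{(N\rho)^{-1/2}\}$ with high probability (Guédon and Vershynin, 2016, Lemma 4.1). Take $\mathcal X$ to be all positive semidefinite matrices with diagonal at most one, so that $\widehat X$ solves a semidefinite program. The fraction of misclassified pairs then tends to zero in probability once $n\rho\beta^2\to\infty$. This remains true if $o(\beta M)$ edges are changed adversarially before sampling.

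## 5. CONCLUDING REMARKS

The accuracy with which a node sample determines a network is governed by one explicit quantity, and a normalized spectral method attains it. Multi-step sampling helps by learning where to sample. In the sense of Theorem 4, one pilot step captures the whole benefit.

Some questions remain. Theorem 4 is sharp in $k$ and $\rho_0$, but we have not determined its dependence on $\epsilon$. Our lower bounds concern reconstruction, and recovering one particular partition may be easier on some networks. The constants have not been optimized, and we have not studied the numerical performance of the algorithms.

## APPENDIX A. LEMMAS

### A.1. Properties of the Design Error

We repeatedly use the following comparison: if the right side of (2.1) at some $t\ge0$ is at most $t$, then $\omega_u\le t$.

**Lemma 1.** *For all designs $p$ and $q$:*

*(i) $\omega_u\le d_u$ and $\omega_u^2\le\sum_{v:A^\circ_{uv}=1}1/p_v$;*

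*(ii) $\mathcal E(A,p)\le\mathcal E(H,p)$ whenever $A\le H$;*

*(iii) $\mathcal E(A,p)\le\mathcal E(A,q)+2\sum_{v:p_v<q_v}d_v$.*

*Proof.* Parts (i) and (ii) follow directly from the comparison. For (iii), let $U=\{v:p_v<q_v\}$. If $u\in U$, use $\omega_u(A,p)\le d_u$. If $u\notin U$, apply the comparison with $t=\omega_u(A,q)+\sum_{v\in U}A_{uv}$. In (2.1) for the design $p$, the terms with $v\notin U$ sum to at most $\omega_u(A,q)$, and the others sum to at most $\sum_{v\in U}A_{uv}$. Summing over $u$ proves (iii). ∎

### A.2. An Extrapolation Inequality

In this subsection, assume that $A=A^\circ$ and that no node is isolated, so every $\omega_u$ is positive. Write $\mathcal E=\mathcal E(A,p)$. Let $\nu_v=1/p_v$ for $v\in S$ and $\nu_v=0$ otherwise, and put $\|h\|_\nu=\sum_v\nu_v|h_v|$.

Split $A=\widetilde A+R$, where $\widetilde A_{vu}=A_{vu}\mathbb I(p_v\omega_u\ge1)$. The two parts need not be symmetric. By (2.1),
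$$\sum_vR_{vu}\le\omega_u,\qquad\sum_{v:\widetilde A_{vu}=1}\frac1{p_v}\le\omega_u^2. \tag{A.1}$$
Extend the weights of Algorithm 1 to all nodes by $w_u=\omega_u+\sum_vR_{vu}\nu_v$, and put
$$V_0=\sum_uw_u,\qquad V=\sum_u\nu_uw_u .$$
Since $A_{uu}=0$, the variable $w_u$ is independent of $\nu_u$. Hence (A.1) gives
$$EV_0\le2\mathcal E,\qquad EV\le2\mathcal E. \tag{A.2}$$

**Lemma 2.** *There is a random variable $\Delta\ge0$ with $E\Delta^2\le(2+\sqrt2)^2\mathcal E$ such that, simultaneously for all $a\in\{0,1\}$, $f\in[-1,1]^N$ and $x\in\mathbb R^S$,*
$$\|aAf+Cx\|_1\le\sqrt V\,\|aC^\top f+Wx\|_2+(\Delta+\sqrt V)\|x\|_2+a\big(V_0+\Delta\sqrt{\mathcal E}\big). \tag{A.3}$$

*Proof.* **Step 1: a uniform deviation bound.** Let $\circ$ denote the entrywise product. Define
$$\mathcal H(\nu)=\Big\{\widetilde A(g+\nu\circ g'):\ \sum_u\omega_ug_u^2\le1,\ \ \sum_u\nu_u\omega_ug_u'^2\le1\Big\},$$
$$\Delta=\sup_{h\in\mathcal H(\nu)}\big(\|h\|_1-\|h\|_\nu\big).$$
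The class contains $0$, so $\Delta\ge0$.

Let $\nu'$ be an independent copy of $\nu$, and let $\bar\nu=\max(\nu,\nu')$ entrywise. Then $\mathcal H(\nu)\subset\mathcal H(\bar\nu)$, because $\nu$ and $\bar\nu$ agree on $S$. If $p_v=0$, row $v$ of $\widetilde A$ vanishes. Otherwise $E\nu'_v=1$. Therefore $\Delta\le E(Z\mid\nu)$, where
$$Z=\sup_{h\in\mathcal H(\bar\nu)}\sum_v(\nu'_v-\nu_v)|h_v| .$$
In particular, $E\Delta^2\le EZ^2$.

Put $\alpha_v=|\nu'_v-\nu_v|$. Exchanging $\nu_v$ and $\nu'_v$ changes neither $\bar\nu$ nor $\alpha$. Given $(\bar\nu,\alpha)$, the vector $\nu'-\nu$ thus has the law of $(\varepsilon_v\alpha_v)_v$, with independent uniform signs $\varepsilon_v$.

We use the contraction principle (Boucheron et al., 2013, Theorem 11.6). For a bounded set $T\subset\mathbb R^N$ containing $0$ and a nondecreasing convex function $\Psi$ on $[0,\infty)$, it gives
$$E\Psi\Big(\sup_{t\in T}\sum_v\varepsilon_v|t_v|\Big)\le E\Psi\Big(\sup_{t\in T}\sum_v\varepsilon_vt_v\Big).$$
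Apply it given $(\bar\nu,\alpha)$, with $\Psi(y)=y^2$ and $T=\{\alpha\circ h:h\in\mathcal H(\bar\nu)\}$. Writing $\xi_u=\sum_v\varepsilon_v\alpha_v\widetilde A_{vu}$ and evaluating the linear supremum, we obtain
$$EZ^2\le E\bigg\{\Big(\sum_u\frac{\xi_u^2}{\omega_u}\Big)^{1/2}+\Big(\sum_u\frac{\bar\nu_u\xi_u^2}{\omega_u}\Big)^{1/2}\bigg\}^2 .$$
Since $E\alpha_v^2\le2/p_v$, (A.1) gives $E\xi_u^2\le2\omega_u^2$. Moreover, $\bar\nu_u$ is independent of $\xi_u$, because $\widetilde A_{uu}=0$, and $E\bar\nu_u\le2$. The two sums therefore have means at most $2\mathcal E$ and $4\mathcal E$. Minkowski's inequality gives the bound on $E\Delta^2$.

**Step 2: derivation of (A.3).** Put $g'_u=x_u/\sqrt{\nu_uw_u}$ for $u\in S$ and $g'_u=0$ otherwise. Since $G_{uu}=\sqrt{\nu_u/w_u}$, we have $Cx=A(\nu\circ g')$. Write
$$h=aAf+Cx=\tilde h+h^R,\qquad\tilde h=\widetilde A(af+\nu\circ g'),\qquad h^R=R(af+\nu\circ g').$$
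We have $\sum_u\omega_uf_u^2\le\mathcal E$ and $\sum_u\nu_u\omega_ug_u'^2\le\|x\|_2^2$. By homogeneity,
$$\|\tilde h\|_1\le\|\tilde h\|_\nu+\Delta\big(a\sqrt{\mathcal E}+\|x\|_2\big).$$
The triangle inequality then gives
$$\|h\|_1\le\|h\|_\nu+\Delta\big(a\sqrt{\mathcal E}+\|x\|_2\big)+\|h^R\|_1+\|h^R\|_\nu .$$
By (A.1), $\sum_vR_{vu}(1+\nu_v)\le w_u$. Hence, by the Cauchy–Schwarz inequality,
$$\|h^R\|_1+\|h^R\|_\nu\le\sum_u(a+\nu_u|g'_u|)w_u\le aV_0+\sqrt V\|x\|_2 .$$
Finally,
$$\|h\|_\nu=\sum_{u\in S}\sqrt{\nu_uw_u}\,|G_{uu}h_u|\le\sqrt V\,\|Gh_S\|_2,$$
and $Gh_S=aC^\top f+Wx$ by the symmetry of $A$. Combining the last three displays proves (A.3). ∎

## APPENDIX B. PROOFS OF THE MAIN RESULTS

### B.1. Proof of Theorem 1 and Corollary 1

The algorithm reproduces $A-A^\circ$ exactly. Nodes isolated in $A^\circ$ give zero rows of both $A^\circ$ and $C$. We may therefore work in the setting of Appendix A.2.

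Fix $f\in[-1,1]^N$, and put
$$y=C^\top f,\qquad b=W^+y,\qquad r=y-Wb,\qquad T=2\sqrt V+\Delta .$$
Then $\widehat Af=Cb$. For every $x$, (A.3) with $a=0$ gives
$$x^\top y=f^\top Cx\le\|Cx\|_1\le\sqrt V\|Wx\|_2+(\Delta+\sqrt V)\|x\|_2. \tag{B.1}$$

The vector $r$ is the projection of $y$ onto the eigenvectors with $|\ell_i|\le1$. Thus $r^\top y=\|r\|_2^2$ and $\|Wr\|_2\le\|r\|_2$. Taking $x=r$ in (B.1) gives $\|r\|_2\le T$.

Next take $x=W^+b$. Then $x^\top y=\|b\|_2^2$, $Wx=b$ and $\|x\|_2\le\|b\|_2$. Hence (B.1) gives $\|b\|_2\le T$.

Now apply (A.3) with $a=1$ and $x=-b$:
$$\|(A-\widehat A)f\|_1\le\sqrt V\|r\|_2+(\Delta+\sqrt V)\|b\|_2+V_0+\Delta\sqrt{\mathcal E}\le T^2+V_0+\Delta\sqrt{\mathcal E}.$$
The right side does not depend on $f$. By (A.2), Lemma 2 and Minkowski's inequality, its mean is at most
$$\{(2+3\sqrt2)^2+2+(2+\sqrt2)\}\,\mathcal E\le45\,\mathcal E .$$
This proves Theorem 1.

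For Corollary 1, use Lemma 1(i) and the Cauchy–Schwarz inequality. In case (a),
$$\mathcal E\le\sum_u\sqrt{d_uN/n}\le N\sqrt{M/n}=M/\sqrt{n\rho}.$$
In case (b), $\omega_u^2\le(M/n)\sum_{v:A_{uv}=1}1/d_v$. Summing over non-isolated nodes,
$$\mathcal E^2\le\Big(\sum_ud_u\Big)\sum_u\frac{\omega_u^2}{d_u}\le\frac{M^2\|L\|_F^2}{n}.\qquad∎$$

### B.2. Proof of Theorem 2 and Corollary 2

The upper bound follows from Theorem 1 and Lemma 1(ii). For the lower bound, fix $\zeta$ and a scheme, which we may assume never samples a node twice.

**Step 1: a prior matched to the scheme.** Let $\chi(y)=\min\{1,\max(0,2-8y)\}$. For $p\in[0,1]^N$, put $a_{uv}=H_{uv}\chi(p_u)\chi(p_v)$. Define $t_u\ge0$ and $\lambda_{uv}\in[0,1/2]$ by
$$t_u=\sum_v\frac{a_{uv}}{\max(1,p_vt_u)},\qquad\lambda_{uv}=\frac{a_{uv}}{2\max(1,p_vt_u)} .$$
These are continuous in $p$. Indeed, the difference of the two sides of the first equation is jointly continuous and increases in $t_u$ with slope at least one.

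Draw independent uniform signs $\sigma_u$. Given $\sigma$, keep each edge $uv$ of $H$ independently with probability
$$\tfrac12+\tfrac14(\lambda_{uv}\sigma_u\zeta_v+\lambda_{vu}\sigma_v\zeta_u)\in[\tfrac14,\tfrac34].$$
Run the scheme on the resulting network $A\le H$. The map $p\mapsto(P(v\in S))_v$ is continuous from $[0,1]^N$ to itself. By Brouwer's theorem, we may choose $p$ with $p_v=P(v\in S)$ for all $v$. In particular, $|p|\le n$.

Fix $u$ with $t_u>0$. Then $p_u<1/4$, and $p_v<1/4$ whenever $\lambda_{uv}>0$. Since $p_v\lambda_{uv}\le1/(2t_u)$,
$$\sum_v\lambda_{uv}=\frac{t_u}2,\qquad\sum_vp_v\lambda_{uv}^2\le\frac14. \tag{B.2}$$

**Step 2: the sign $\sigma_u$ stays uncertain.** Let $\mathcal T_u$ be the record of the scheme, including its randomness, up to the moment when it halts or selects $u$. Column $u$ is not included. Given the other signs $\sigma_{-u}$, let $P^\pm$ be the laws of $\mathcal T_u$ when $\sigma_u=\pm1$. Put $\mu=E(\sigma_u\mid\sigma_{-u},\mathcal T_u)$. Then $E(|\mu|\mid\sigma_{-u})=\mathrm{TV}(P^+,P^-)$.

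Sampling $v\ne u$ reveals only one new entry whose law depends on $\sigma_u$, namely $A_{uv}$. Its two possible means differ by $\lambda_{uv}/2$ and lie in $[1/4,3/4]$ when $H_{uv}=1$. The Kullback–Leibler divergence between the two laws is therefore at most $4\lambda_{uv}^2/3$ in either direction. By Pinsker's inequality, the chain rule and (B.2),
$$(E|\mu|)^2\le\tfrac14E\{\mathrm{KL}(P^+\|P^-)+\mathrm{KL}(P^-\|P^+)\}\le\tfrac23\sum_vp_v\lambda_{uv}^2\le\tfrac16 .$$

**Step 3: the error at $u$.** On the event $u\notin S$, the record $\mathcal T_u$ is the complete record. Given $\sigma$ and this record, the unobserved entries keep their prior law. On this event, therefore,
$$E\{(A\zeta)_u\mid\sigma,\mathcal T_u\}=c+\tfrac14\sigma_u\Lambda,\qquad\Lambda=\sum_{v\notin S}\lambda_{uv},$$
where $c$ depends only on $(\sigma_{-u},\mathcal T_u)$. Apply Jensen's inequality given $(\sigma,\mathcal T_u)$, and then average over $\sigma_u$ given $(\sigma_{-u},\mathcal T_u)$. This yields
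$$E|(A\zeta-\widehat A\zeta)_u|\ge\tfrac14E\{\mathbb I(u\notin S)(1-|\mu|)\Lambda\}.$$
The variable $2\Lambda/t_u$ lies in $[0,1]$ and has mean at least $3/4$. Using $xyz\ge x+y+z-2$ on $[0,1]^3$, we obtain
$$E|(A\zeta-\widehat A\zeta)_u|\ge\frac{t_u}8\Big(1-\frac14-\frac1{\sqrt6}-\frac14\Big)\ge\frac{t_u}{90}.$$

**Step 4: comparison with a design.** Put $q_v=p_v$ if $p_v\le1/8$, and $q_v=1$ otherwise. Then $|q|\le8n$, and $a_{uv}=H_{uv}$ whenever $q_u,q_v<1$. The comparison in Appendix A.1 gives $\omega_u(H,q)\le t_u$ for every $u$. Summing Step 3 over $u$,
$$E\|A-\widehat A\|_\square\ge E\|(A-\widehat A)\zeta\|_1\ge\mathcal E(H,q)/90\ge\mathcal E^*(H,8n)/90 .$$
The maximum over $A\le H$ is at least this average. This proves Theorem 2.

For Corollary 2, the upper bound follows from Corollary 1(a) and Lemma 1(ii), or from the estimate $\widehat A=0$. For the lower bound, let $H$ have degree $d$, let $|q|\le8n$, and put $\kappa=32n/N<1$. At most $N/4$ nodes have $q_v>\kappa$. Delete them, and let $d'_u$ be the remaining degrees, so that $\sum_ud'_u\ge M/2$. For each remaining node, (2.1) gives $\omega_u\ge d'_u/\max(1,\kappa\omega_u)$. Hence
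$$\omega_u\ge\min\big(d'_u,\sqrt{d'_u/\kappa}\big)\ge d'_u\min\{1,(\kappa d)^{-1/2}\}.$$
Since $\kappa d=32n\rho$, the claim follows from Theorem 2. ∎

### B.3. Proof of Theorem 3

Fix $q$, and let $U=\{v:p_v<q_v\}$. By Theorem 1 and Lemma 1(iii), it suffices to bound $\sum_{v\in U}d_v$. Note that $p_v<1$ on $U$.

(a) Every $v\in U$ has $d_v<Mq_v/n$. Hence $\sum_{v\in U}d_v\le M|q|/n$.

(b) Every $v\in U$ has $q_v>\pi$ and $n\hat d_v\le q_v\widehat M$. If also $\hat d_v\ge d_v/2$, then $d_v\le2\widehat Mq_v/n$. Therefore
$$\sum_{v\in U}d_v\le\frac{2\widehat M|q|}{n}+\sum_{v:q_v>\pi}d_v\,\mathbb I(\hat d_v<d_v/2).$$
We have $E\widehat M=M$, and Chebyshev's inequality gives $d_vP(\hat d_v<d_v/2)\le4/\pi$. At most $|q|/\pi$ nodes have $q_v>\pi$. Thus
$$E\sum_{v\in U}d_v\le\frac{2M|q|}n+\frac{4N^2|q|}{n^2}.$$
Apply Theorem 1 conditionally on the pilot sample to finish the proof. ∎

### B.4. Proof of Theorem 4

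**Upper bounds.** If a required sample size exceeds $N$, sample every node. If $A=0$, both algorithms are exact. Otherwise, the first and third rows follow from Theorem 1 and Corollary 1.

For the second row, Corollary 1(b) provides a design $q$ with $|q|\le2k/\delta^2$ and $\mathcal E(A,q)\le\delta M$. By Theorem 3(b), the error of Algorithm 2 is at most
$$45\rho_0N^2\Big(\delta+\frac{8k}{\delta^2n}+\frac{16k}{\delta^2n^2\rho_0}\Big).$$
Take $\delta=\epsilon/90$, and let $n$ be a large multiple of $\sqrt{k/\rho_0}$, depending only on $\epsilon$. This suffices because $k\le\sqrt{k/\rho_0}$.

**Lower bound for one step.** Let $m=\lfloor\rho_0N/2\rfloor$, so that $\rho_0N/4\le m\le N/8$. Choose $m$ hubs uniformly at random. Independently for each other node, join it to all hubs with probability $1/2$, and otherwise leave it isolated. Every such network lies in $\mathcal G(\rho_0,k)$.

Suppose that $E|S|\le n\le1/(4\rho_0)$. Then $n\le N/8$ and $nm\le N/8$. Some hub is sampled with probability at most $nm/N$. If none is, each unsampled non-hub has degree $0$ or $m$ with equal probability, given the hubs and the observations. Hence
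$$E\|A-\widehat A\|_\square\ge E\|(A-\widehat A)\mathbf 1\|_1\ge\frac m2(N-m-n-nm)\ge\frac5{64}\rho_0N^2>\epsilon\rho_0N^2 .$$

**Lower bounds for many steps.** Let $s=\lfloor N\sqrt{\rho_0/k}\rfloor$. The assumptions give
$$s\ge2,\qquad ks\le N,\qquad\tfrac29\rho_0N^2\le ks(s-1)\le\rho_0N^2 .$$
Place $k$ disjoint cliques of size $s$ uniformly at random, and leave the other nodes isolated. Since $\|L\|_F^2=ks/(s-1)\le2k$, this network lies in $\mathcal G(\rho_0,k)$.

Let $k'$ be the number of cliques with no sampled node. Given the record of the scheme, these cliques are uniformly placed within a known set of at least $k's$ nodes. This holds whether or not the degrees are given. Let $A'$ be a conditionally independent copy of $A$. The triangle inequality gives $E\|A-\widehat A\|_\square\ge\frac12E\|A-A'\|_\square$.

Assigning independent random signs to the cliques $Q$ of $A$ shows that
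$$\|A-A'\|_\square\ge\sum_Q\mathbf 1_Q^\top(A-A')\mathbf 1_Q .$$
Cliques with a sampled node contribute zero. A pair within any other clique is adjacent in $A'$ with conditional probability at most $(s-1)/(k's-1)\le1/k'$. Therefore
$$E\|A-\widehat A\|_\square\ge\tfrac12(Ek'-1)s(s-1).$$
If $Ek'\ge3k/4$, this is at least $ks(s-1)/4\ge\rho_0N^2/18$, since $k\ge4$. It remains to check when $Ek'\ge3k/4$.

Each sampled node belongs to at most one clique. So this inequality holds whenever $E|S|\le k/4$, which proves the third row.

Suppose now that the degrees are not given and that $E|S|\le n$. After $i\le N/2$ nodes have been sampled, the next one meets a new clique with conditional probability at most $ks/(N-i)\le2ks/N$. Thus
$$E(k-k')\le\frac{2ksn}N+kP(|S|>N/2)\le\frac{3ksn}N .$$
This is at most $k/4$ when $n\le\sqrt{k/\rho_0}/12$, which proves the second row. ∎

### B.5. Proof of Proposition 1

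Grothendieck's inequality gives $|\langle F,X\rangle|\le2\|F\|_\square$ for every matrix $F$ and every $X\in\mathcal X$.

Suppose that $\eta\le1/2$. Then $|\mathbf 1^\top\widehat A\mathbf 1-M|\le\eta M$, so the matrix $P'=\widehat A/(\mathbf 1^\top\widehat A\mathbf 1)$ satisfies $\|P'-A/M\|_\square\le4\eta$.

Let $P$ be symmetric and entrywise nonnegative, with entries summing to one, and suppose that $\|P'-P\|_\square\le\kappa$. Then $\|P'\mathbf 1-P\mathbf 1\|_1\le\kappa$, and hence $\|B(\widehat A)-B(P)\|_\square\le\kappa(3+\kappa)$. By the optimality of $\widehat X$,
$$\langle B(P),X-\widehat X\rangle\le4\kappa(3+\kappa)\quad\text{for all }X\in\mathcal X. \tag{B.3}$$

For (a), take $P=A/M$ and $\kappa=4\eta\le2$ in (B.3). If instead $\eta>1/2$, the left side of (a) is at most $4$, so the claim is trivial.

For (b), we may assume that $\kappa=4\eta+\gamma\le1$, since otherwise the bound exceeds one. Here $B(P)=\beta(\theta\circ z)(\theta\circ z)^\top$. Taking $X=zz^\top$ in (B.3) gives
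$$\beta\sum_{u,v}\theta_u\theta_v(1-z_uz_v\widehat X_{uv})\le16\kappa .$$
Each factor $1-z_uz_v\widehat X_{uv}$ is nonnegative, and it is at least one when $z_uz_v\widehat X_{uv}\le0$. ∎
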